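# Exact Barrier Weights for Globally Optimal Bayesian Network Policy Gradient in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In many teams each member interacts with only a few others, so a sparse pattern of action dependencies should be enough to learn optimal behavior. For Bayesian network joint policies, however, policy gradient with log-barrier regularization is known to be near-optimal only on fully correlated teams and subteams. We show that the barrier is itself an obstacle. On every network obtained by variable elimination from the coordination graph, stationary points become optimal as the regularization vanishes if and only if each agent's barrier weight dominates a weighted sum over its descendants. For a connected coordination graph and at least three actions per agent, the standard weights admit suboptimal local maxima on every network except the fully correlated one. On a star they can require exponentially many iterations from uniform initialization, for every regularization coefficient. Reweighting the barrier gives a global convergence rate polynomial in the number of agents on all coordination graphs of bounded treewidth. A lower bound shows that the governing parameter is treedepth.

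## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) must search a joint action space of exponential size. A Bayesian network (BN) joint policy [1] keeps the representation small by letting each agent react only to its parents in a directed acyclic graph (DAG). Often the task is sparse too, in the sense that its value decomposes along a coordination graph [2], and it is then natural to match the network to the task. Finite-time analyses of softmax policy gradient usually add a log barrier to keep every action in play [3]. In a BN the barrier has a second effect. When a parent tries a rare action, the replies of its descendants are shaped mostly by their own barriers, and their mistakes make the action look bad. This paper asks: *on which networks, and with which weights, does the log barrier lead to an optimal policy?*

Chen et al. [4] introduced the log barrier for BN policy gradient and gave rates to near-Nash policies on any DAG and to near-optimal policies on the fully correlated DAG. Later work obtained near-optimality for fully correlated subteams under a decomposability condition [5]. Optimality guarantees for proximal and natural gradient methods [6, 7] also use fully correlated policies. For sparse networks, Ding et al. [8] proved that policy iteration is globally optimal when the network fits the coordination graph, but they did not analyze gradient dynamics or regularization. We determine exactly which barrier weights work on elimination networks (Theorem 1). It follows that, with the barrier of [4], the subteams of [5] cannot be made sparser (Theorem 2), and the failure can last exponentially long from uniform initialization (Theorem 3). With new weights we obtain, to our knowledge, the first global rate for BN policy gradient on connected coordination graphs in which both the iteration count and the policy size are polynomial in the number of agents (Theorem 4). The spread of these weights is optimal within a factor of four over all networks (Theorem 5).

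## 2 Preliminaries

**Cooperative Markov Game.** A game has agents $\mathcal N=\{1,\dots,N\}$, a finite state space $\mathcal S$, and action sets $\mathcal A^i=\{0,\dots,K_i-1\}$ with $K_i\ge2$ and product $\mathcal A$. It has a transition function $P$, a team reward $r$, a discount $\gamma\in[0,1)$ and an initial distribution $\mu$. All agents see the state. A joint policy $\pi$ has value functions $V_\pi,Q_\pi$ and unnormalized visitation measure $d^\pi_\mu(s)=\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s)$. A *one-shot* game has one state and $\gamma=0$.

**Definition 1** ($\epsilon$-Optimal Policy)**.** Let $\mathrm{gap}(\pi):=\max_{\pi^*}V_{\pi^*}(\mu)-V_\pi(\mu)$. We call $\pi$ *$\epsilon$-optimal* if $\mathrm{gap}(\pi)\le\epsilon$.

**Definition 2** (Coordination Graph)**.** Let $\Gamma$ be an undirected graph on $\mathcal N$. A game is *$\Gamma$-decomposable* if, for all $\pi$ and $s$, the function $Q_\pi(s,\cdot)$ is a sum of terms that each depend on the actions of one clique of $\Gamma$.

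This holds, for example, when $r(s,\cdot)$ and every $P(s'|s,\cdot)$ are such sums. All our negative results use one-shot games whose reward terms involve at most two agents.

## 3 Bayesian Network Joint Policy

Let $\mathcal G$ be a DAG on $\mathcal N$, with the agents numbered in a topological order. Agent $i$ has parents $\mathcal P^i$ and strict descendants $\mathcal D^i$, and $\mathcal P^i_+:=\mathcal P^i\cup\{i\}$. The tabular softmax BN policy is

$$\pi_\theta(a|s)=\prod_i\pi^i(a^i|s,a^{\mathcal P^i}),\qquad \pi^i(y|s,x)\propto\exp(\theta^i_{s,x,y}).\tag{1}$$

We call $(s,x)$ a *row* of agent $i$. For $\mathcal M\subseteq\mathcal N$, let $\pi_\theta(a^{\mathcal M}|s)$ be the marginal of $a^{\mathcal M}$, and let $Q_\theta(s,a^{\mathcal M})$ be the conditional expectation of $Q_{\pi_\theta}(s,a)$ given $a^{\mathcal M}$. The local advantage is

$$A^i_\theta(s,a^{\mathcal P^i_+}):=Q_\theta(s,a^{\mathcal P^i_+})-Q_\theta(s,a^{\mathcal P^i}).$$

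The DAG is *fully correlated* if every two agents are adjacent, and *perfect* if every two parents of an agent are adjacent. It *covers* $\Gamma$ if neighbors in $\Gamma$ are adjacent in $\mathcal G$.

**Definition 3** (Elimination DAG)**.** Given a numbering of the agents, let $\mathcal B^i$ be the connected component of $i$ in the subgraph of $\Gamma$ induced by $\{i,\dots,N\}$. The *elimination DAG* of $\Gamma$ has $\mathcal P^i=\{j<i: j\text{ has a }\Gamma\text{-neighbor in }\mathcal B^i\}$.

This is the graph produced by eliminating agents $N,\dots,1$ in turn [2, 9]. It is perfect, it covers $\Gamma$, and it satisfies $\mathcal D^i=\mathcal B^i\setminus\{i\}$. Every perfect DAG, including every chain and rooted tree, is an elimination DAG of its own undirected skeleton (Lemma 4).

For a perfect DAG, let $\Pi_i$ be the product of $K_j$ over $i$ and its ancestors, and put

$$W(\mathcal G):=\sum_i\Pi_i,\qquad W^*(\Gamma):=\min\{W(\mathcal G):\mathcal G\text{ is an elimination DAG of }\Gamma\},$$

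where the minimum ranges over all numberings. The quantity $W$ counts the AND nodes of an AND/OR search tree [10]. The policy (1) has at most $|\mathcal S|W$ parameters.

The *treedepth* $\mathrm{td}(\Gamma)$ is the minimum, over elimination DAGs, of the number of agents on a longest directed path [11]. If every $K_i=K$, then

$$K^{\mathrm{td}(\Gamma)}\le W^*(\Gamma)\le NK^{\mathrm{td}(\Gamma)}.\tag{2}$$

A graph of treewidth $w$ has treedepth at most $(w+1)\log_2(2N)$ [12], so in that case $W^*\le N(2N)^{(w+1)\log_2K}$.

## 4 Learning dynamics

### 4.1 Policy gradient dynamics with weighted log-barrier regularization

Given positive weights $c=(c_1,\dots,c_N)$, we study the objective and dynamics

$$L_\lambda(\theta):=V_{\pi_\theta}(\mu)+\frac{\lambda}{|\mathcal S|}\sum_ic_i\sum_{s,x,y}\log\pi^i(y|s,x),\qquad \theta_{t+1}=\theta_t+\eta\nabla L_\lambda(\theta_t).\tag{3}$$

Up to an additive constant, the KL regularizer of [4] corresponds to the *standard weights* $c_i=1/\prod_{j\in\mathcal P^i_+}K_j$. We keep the assumptions of [4], with rewards normalized.

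**Assumption 1.** Every policy $\pi$ has $d^\pi_\mu(s)>0$ at every state $s$.

**Assumption 2.** Rewards lie in $[0,1]$.

The constant $M:=\max_{\pi,\pi'}\|d^\pi_\mu/d^{\pi'}_\mu\|_\infty\ge1$ is then finite.

**Lemma 1** (Gradient and smoothness, proof in Appendix A.1)**.** We have

$$\frac{\partial L_\lambda(\theta)}{\partial\theta^i_{s,a^{\mathcal P^i},a^i}}=d^{\pi_\theta}_\mu(s)\,\pi_\theta(a^{\mathcal P^i_+}|s)\,A^i_\theta(s,a^{\mathcal P^i_+})+\frac{\lambda c_i}{|\mathcal S|}\Big(1-K_i\pi^i(a^i|s,a^{\mathcal P^i})\Big).\tag{4}$$

Moreover, $L_\lambda$ is $\beta_\lambda$-smooth with $\beta_\lambda=(1-\gamma)^{-2}+\lambda\max_iK_ic_i/|\mathcal S|$.

Formula (4) is the weighted form of the gradient in [1, 4].

**Definition 4** (Safety and Traps)**.** The pair $(\mathcal G,c)$ is *safe* for $\Gamma$ if, in every $\Gamma$-decomposable game satisfying Assumptions 1 and 2,

$$\lim_{\lambda\downarrow0}\ \sup\{\mathrm{gap}(\pi_\theta):\nabla L_\lambda(\theta)=0\}=0.$$

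The pair *has a trap* if there are a $\Gamma$-decomposable one-shot game and a constant $\delta>0$ with the following property. For every sufficiently small $\lambda>0$, some open set of parameters contains a local maximizer of $L_\lambda$, has gap at least $\delta$ throughout, and is never left by (3) when $\eta\le1/\beta_\lambda$.

A pair with a trap is not safe. Note that neither the game nor $\delta$ may depend on $\lambda$.

### 4.2 Exact condition on the barrier weights

For $\mathcal J\subseteq\mathcal N$, define

$$\tau(\mathcal J):=\sum_{j\in\mathcal J}(K_j-1)c_j,\qquad\bar\tau:=\tau(\mathcal N).$$

The intuition is as follows. Suppose agent $i$ tries an action with probability $p$, where $\lambda\ll p\ll1$. Its barrier gives that action a bonus of about $\lambda c_i/p$. A descendant $j$ with one correct reply is pushed toward its $K_j-1$ wrong replies, which lowers the value of the action by about $\lambda(K_j-1)c_j/p$. Both effects scale as $\lambda/p$, so the weights decide which one wins, however small $\lambda$ is.

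**Lemma 2** (Approximate stationary points are near-optimal, proof in Appendix A.2)**.** Let the game be $\Gamma$-decomposable, and let $\mathcal G$ be perfect and cover $\Gamma$. Suppose that $c_i\ge\tau(\mathcal D^i)+\sigma(1+|\mathcal D^i|)$ for some $\sigma\ge0$ and all $i$. If $\lambda>0$ and $\|\nabla L_\lambda(\theta)\|_\infty\le\lambda\sigma/|\mathcal S|$, then $\mathrm{gap}(\pi_\theta)\le\lambda M(\bar\tau+N\sigma)$.

Lemma 2 extends the single-agent result [3, Theorem 5.2]. The new difficulty is that a local advantage need not be small after a rare parent action. We bound only the sum of the local advantages, in which the large terms cancel between an agent and its descendants.

This also fills a gap in [4, Lemma 3], whose proof applies $\pi^i\ge1/(2K_i)$ to all actions after deriving it only for actions of nonnegative advantage. For a fully correlated DAG with standard weights, Lemma 2 holds with $\sigma=1/(N|\mathcal A|)$ and gives a gap of $\lambda M$ in place of $2^{N+1}N\lambda M$.

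**Lemma 3** (Traps on arbitrary DAGs, proof in Appendix A.3)**.** Let $\mathcal G$ be any DAG and let $\mathcal B\subseteq\mathcal N$ induce a connected subgraph of $\Gamma$. Let $v=\min\mathcal B$, and let $\mathcal J$ be the set of agents with a parent in $\mathcal B$. If $c_v<\tau(\mathcal J)$ or $\mathcal B\setminus\{v\}\not\subseteq\mathcal J$, then $(\mathcal G,c)$ has a trap.

**Theorem 1** (Characterization of safe weights, proof in Appendix A.4)**.** For an elimination DAG $\mathcal G$ of $\Gamma$, the pair $(\mathcal G,c)$ is safe if and only if

$$c_i\ \ge\sum_{j\in\mathcal B^i\setminus\{i\}}(K_j-1)\,c_j\qquad\text{for every }i.\tag{5}$$

In that case every stationary point is $\lambda M\bar\tau$-optimal. For an arbitrary DAG, a violation of (5) implies a trap.

For example, the chain $1\to2\to3$ with three actions per agent has standard weights $(\frac13,\frac19,\frac19)$. Since $\frac13<\frac49$, it has a trap even when $\Gamma$ is the same chain. The next theorem classifies all networks under the standard weights.

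**Theorem 2** (The standard barrier requires full correlation, proof in Appendix A.5)**.** Let $\mathcal G$ be any DAG, equipped with its standard weights.

(a) Let $\Gamma$ be connected. Then $\mathcal G$ is safe if it is fully correlated. It is also safe if it lacks exactly one edge $(j,N)$, where $K_j=K_N=2$ and $\{j,N\}$ is not an edge of $\Gamma$. Every other DAG has a trap.

(b) Let $\Gamma$ be arbitrary and let every $K_i\ge3$. If $\mathcal G$ is safe, then every two agents in the same component of $\Gamma$ are adjacent in $\mathcal G$. A DAG with exactly these adjacencies is safe.

So with at least three actions, fully correlated subteams are exactly the edge-minimal safe networks for the standard barrier.

### 4.3 Convergence rates of BN policy gradient with standard and reweighted barriers

The standard barrier can fail without an adversarial initialization, and tuning $\lambda$ does not help.

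**Theorem 3** (Exponential time with the standard barrier, proof in Appendix A.6)**.** Let $N=m+1$ with $m\ge52$, and let all actions be binary. Let $\Gamma$ be the star centered at agent 1, and let $\mathcal G$ direct its edges away from the center. Consider the one-shot game

$$r(a)=\tfrac34(1-a^1)+\tfrac1m\textstyle\sum_{j\ge2}a^1a^j,$$

and put $H=e^{m/8-5}$. Run (3) from $\theta_0=0$ with the standard weights, any $\lambda\ge0$ and any $0<\eta\le1/(1+\lambda)$. Then $\mathrm{gap}(\pi_{\theta_t})\ge\frac14$ for all $t\le H-1$. If $\lambda\ge1/H$, this holds for all $t$.

To repair the barrier, we impose (5) with slack. Working backward from agent $N$, set

$$c_i=1+\sum_{j\in\mathcal D^i}\big((K_j-1)c_j+1\big).\tag{6}$$

These weights depend only on the network and the numbers of actions. Bottom-up weights of a similar kind are used in extensive-form games to make dilated regularizers strongly convex [13, 14]. There each local regularizer is multiplied by a reach probability, which is absent from (3).

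**Theorem 4** (Global convergence rate with the reweighted barrier, proof in Appendix A.7)**.** Let a $\Gamma$-decomposable game satisfy Assumptions 1 and 2. Let $\mathcal G$ be perfect and cover $\Gamma$, and put $W=W(\mathcal G)$. For $\epsilon\in(0,1]$, run (3) with the weights (6), $\lambda=\epsilon/(MW)$ and $\eta=(1-\gamma)^2/2$. Then $\min_{t<T}\mathrm{gap}(\pi_{\theta_t})\le\epsilon$ whenever

$$T\ \ge\ \frac{4M^2|\mathcal S|^2W^2\,\big(1+2N\epsilon\|\theta_0\|_\infty\big)}{(1-\gamma)^3\epsilon^2}.$$

In the game of Theorem 3 we have $W=4N-2$. Thus $64N^2/\epsilon^2$ iterations suffice on the same network from the same initialization. For fixed $K$ and treewidth, a suitable elimination DAG makes $W$ polynomial in $N$. For the fully correlated DAG we have $W\le2|\mathcal A|$, so at $\theta_0=0$ the bound improves that of [4, Theorem 2] by a factor of order $2^NN^3\max_iK_i^2/(1-\gamma)$.

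No other safe choice of network and weights avoids a dependence on $W^*$.

**Theorem 5** (Lower bound for every safe barrier, proof in Appendix A.8)**.** Let $\mathcal G$ be any DAG and let $(\mathcal G,c)$ be safe for $\Gamma$. Write $W^*=W^*(\Gamma)$.

(a) We have $\bar\tau/\min_ic_i\ge W^*/4$. The weights (6) on a best elimination DAG achieve $\bar\tau/\min_ic_i\le W^*$.

(b) Let $\Gamma$ be connected, and let $0<\epsilon\le1/64$, $\lambda\ge0$ and $\eta>0$. There are a $\Gamma$-decomposable one-shot game and an initialization with $\|\theta_0\|_\infty\le\log(W^*/\epsilon)$ such that $\mathrm{gap}(\pi_{\theta_t})>\epsilon$ for all $t\le W^*/(128\eta\epsilon)$.

Fix $K$ and consider connected coordination graphs, step sizes at most one, and initial logits of the size in Theorem 5. By (2) and Theorems 4 and 5, some safe barrier has a worst-case iteration count polynomial in $N$ if and only if $\mathrm{td}(\Gamma)=O(\log N)$.

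## 5 Limitations

We assume exact gradients, tabular policies and a known coordination graph. For general weights, condition (5) is necessary on every DAG, but we prove it sufficient only on elimination DAGs. Lemma 2 gives a sufficient condition on other perfect DAGs. Theorems 4 and 5 leave a quadratic gap in $W^*/\epsilon$. Theorem 5(b) uses a nonuniform initialization and does not cover unsafe weights tuned to a single accuracy. The lower bounds concern (3), and do not apply to natural gradients or to policy-dependent weights such as those of [7].

## A Proofs of Theorems 1–5

In a perfect DAG, call $j$ a *successor* of $i$ if $i=\max\mathcal P^j$, and write $j\in\mathrm{succ}(i)$. This relation defines a forest rooted at the sources. The following facts are classical (compare [9]), and we prove them for completeness.

**Lemma 4.**

(a) In a perfect DAG, $\mathcal P^j\subseteq\mathcal P^i_+$ for $j\in\mathrm{succ}(i)$, and $\mathcal D^i$ is the disjoint union of the sets $\{j\}\cup\mathcal D^j$ over $j\in\mathrm{succ}(i)$.

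(b) An elimination DAG is perfect, covers $\Gamma$, and has $\mathcal D^i=\mathcal B^i\setminus\{i\}$.

(c) A perfect DAG is the elimination DAG of its undirected skeleton.

*Proof.* (a) The other parents of $j$ precede $i$ and are adjacent to it, so they lie in $\mathcal P^i$. By induction on $j$, all parents of $j$ are its ancestors in the forest. Hence the DAG and the forest have the same ancestor relation.

(b) Covering follows from $i\in\mathcal B^i$. If $k\in\mathcal P^i$, then $\mathcal B^i\subseteq\mathcal B^k\setminus\{k\}$. So any $j<k$ in $\mathcal P^i$ has a neighbor in $\mathcal B^k$ and is a parent of $k$, which proves perfection. The same inclusion gives $\mathcal D^k\subseteq\mathcal B^k\setminus\{k\}$. Conversely, each component of $\mathcal B^k\setminus\{k\}$ equals $\mathcal B^i$ for its least element $i$ and contains a neighbor of $k$. Thus $k\in\mathcal P^i$, and backward induction gives equality.

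(c) Suppose $j<i$ has a neighbor in $\mathcal B^i$. Take a shortest path from $j$ to $i$ whose interior vertices exceed $i$. If it had interior vertices, the two path neighbors of the largest one would be its parents, hence adjacent, and the path could be shortened. So $j$ is a parent of $i$. The converse is immediate. □

The next lemma is a sparse form of the multi-agent advantage decomposition of [15].

**Lemma 5.** If the game is $\Gamma$-decomposable and $\mathcal G$ is perfect and covers $\Gamma$, then

$$Q_{\pi_\theta}(s,a)-V_{\pi_\theta}(s)=\sum_iA^i_\theta(s,a^{\mathcal P^i_+}).$$

*Proof.* Fix $s$ and let $f_i=Q_\theta(s,a^{\{1,\dots,i\}})$. We show by backward induction that $f_i$ is a sum of terms on cliques of $\mathcal G$ within $\{1,\dots,i\}$. This holds for $i=N$.

Given the claim for $i$, the cliques containing $i$ lie in $\mathcal P^i_+$. Hence $f_i=g(a^{\mathcal P^i_+})+h$, where $h$ collects the terms not involving $i$. Averaging over $a^i$ gives $f_{i-1}=\bar g(a^{\mathcal P^i})+h$, where $\bar g=\mathbb E[g\mid a^{\mathcal P^i}]$. Since $\mathcal P^i$ is a clique, the claim holds for $i-1$.

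Given $a^{\mathcal P^i}$, the action $a^i$ is independent of $a^1,\dots,a^{i-1}$. Therefore $\mathbb E[h\mid a^{\mathcal P^i_+}]=\mathbb E[h\mid a^{\mathcal P^i}]$, and $A^i_\theta=g-\bar g=f_i-f_{i-1}$. Summing over $i$ proves the lemma. □

### A.1 Proof of Lemma 1

The derivative of $\log\pi_\theta(a|s)$ with respect to $\theta^i_{s,x,y}$ is $\mathbf 1[a^{\mathcal P^i}=x]\big(\mathbf 1[a^i=y]-\pi^i(y|s,x)\big)$. Substituting this in the policy gradient formula

$$\nabla V_{\pi_\theta}(\mu)=\sum_{s,a}d^{\pi_\theta}_\mu(s)\pi_\theta(a|s)Q_{\pi_\theta}(s,a)\nabla\log\pi_\theta(a|s)$$

gives the first term of (4). Differentiating the barrier gives the second.

For smoothness we use the likelihood argument of [16]. Primes denote derivatives along a unit vector $u$. In each row,

$$(\log\pi^i(y|s,x))''=-\mathrm{Var}_{\pi^i(\cdot|s,x)}(u^i_{s,x,\cdot})\in[-\|u^i_{s,x,\cdot}\|_2^2,\,0].$$

So the second derivative of the barrier has magnitude at most $\lambda\max_iK_ic_i/|\mathcal S|$.

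Let $\ell$ be the log-likelihood of a trajectory through time $t$. Then $-(t+1)\le\ell''\le0$ and $\mathbb E[(\ell')^2]=-\mathbb E[\ell'']\le t+1$. We have $(\mathbb E r_t)''=\mathbb E[r_t(\ell')^2]+\mathbb E[r_t\ell'']$, and the two terms have opposite signs. Hence $|(\mathbb Er_t)''|\le t+1$, and $|V''|\le\sum_t\gamma^t(t+1)=(1-\gamma)^{-2}$. □

### A.2 Proof of Lemma 2

Fix $s$ and a joint action $a$. Put $p_i=\pi_\theta(a^{\mathcal P^i_+}|s)$ and $q_i=\pi_\theta(a^{\mathcal P^i}|s)$, so that $\pi^i(a^i|s,a^{\mathcal P^i})=p_i/q_i$. Dividing (4) by $p_i$ and using the gradient bound gives

$$\frac{|\mathcal S|\,d^{\pi_\theta}_\mu(s)}{\lambda}A^i_\theta(s,a^{\mathcal P^i_+})\ \le\ u_i:=\frac{K_ic_i}{q_i}-\frac{c_i-\sigma}{p_i}.$$

Let $E_i=\sum_{j\in\{i\}\cup\mathcal D^i}((K_j-1)c_j+\sigma)$ and $F_i=\sum_{j\in\mathrm{succ}(i)}E_j$. By Lemma 4(a) and the hypothesis,

$$F_i=\tau(\mathcal D^i)+\sigma|\mathcal D^i|\le c_i-\sigma.$$

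We claim that $\sum_{j\in\{i\}\cup\mathcal D^i}u_j\le E_i/q_i$. Suppose this holds for the successors of $i$. Each successor $j$ has $q_j\ge p_i$ by Lemma 4(a). Since also $p_i\le q_i$,

$$\sum_{j\in\{i\}\cup\mathcal D^i}u_j\le\frac{K_ic_i}{q_i}-\frac{c_i-\sigma-F_i}{p_i}\le\frac{(K_i-1)c_i+\sigma+F_i}{q_i}=\frac{E_i}{q_i}.$$

This proves the claim by backward induction.

Sources have $q_i=1$, and their $E_i$ sum to $\bar\tau+N\sigma$. Lemma 5 therefore gives, for all $s$ and $a$,

$$Q_{\pi_\theta}(s,a)-V_{\pi_\theta}(s)\le\frac{\lambda(\bar\tau+N\sigma)}{|\mathcal S|\,d^{\pi_\theta}_\mu(s)}.$$

By the performance difference lemma [17], with $\pi^*$ optimal,

$$\mathrm{gap}(\pi_\theta)=\sum_{s,a}d^{\pi^*}_\mu(s)\pi^*(a|s)\big(Q_{\pi_\theta}(s,a)-V_{\pi_\theta}(s)\big)\le\lambda M(\bar\tau+N\sigma).\qquad\square$$

### A.3 Proof of Lemma 3

We construct a region of suboptimal policies on whose boundary $L_\lambda$ is smaller than at an interior point.

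**The game.** Let $\mathbf 0$ be the all-zero joint action and let $\hat a$ be the indicator vector of $\mathcal B$. Fix a spanning tree $\mathcal T$ of $\mathcal B$ in $\Gamma$. For a constant $R>1$ chosen below, put

$$\phi(a)=\sum_{i\notin\mathcal B}\mathbf 1[a^i\ne0]+\sum_{\{i,j\}\in\mathcal T}\mathbf 1[a^i\ne a^j]+\mathbf 1[a^v\ge2],\qquad r(a)=\frac{\mathbf 1[a^v=1]}R-2\phi(a).$$

This one-shot game is $\Gamma$-decomposable. It has $r(\mathbf 0)=0$ and $r(\hat a)=1/R$. Every other joint action, which we call *bad*, has $-2N\le r\le-1$.

Replacing $r$ by $(r+2N)/(2N+1)\in[0,1]$ and $\lambda$ by $\lambda/(2N+1)$ changes $L_\lambda$ by an increasing affine map. We may therefore compare objective values using $r$. Take $\lambda$ small enough that $R\lambda\le1/4$ and $\lambda\sum_iK_i\le1/2$. We write $\pi^i(\cdot|0)$ for the row in which all parents play 0.

**An interior policy.** Let $\bar\pi^i(y|0)=\lambda$ for all $i$ and $y\ne0$, and let all other rows be uniform. The expected reward is at least $-2N\lambda\sum_iK_i$, and $\bar\pi^i(0|0)\ge1/2$. Hence

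$$L_\lambda(\bar\pi)/\lambda\ge\bar\tau\log\lambda-C,\tag{7}$$

where $C$ depends on $\mathcal G$, $c$ and the $K_i$, but not on $R$ or $\lambda$.

**Boundary policies.** Let $\pi$ be any softmax BN policy with $\pi^v(1|0)=p:=R\lambda$, and let $b$ be its probability of a bad action. Either hypothesis of the lemma forces $N\ge2$, so $b>0$. The parents of $v$ lie outside $\mathcal B$, so $\pi(\hat a)\le p$. Thus the expected reward is at most $\lambda-b$. Moreover, $\pi(\mathbf 0)\ge1/2$ whenever $b\le1/4$. We claim that

$$\pi^j(y|0)\le4b\qquad\text{if }y\ne0\text{ and }(j,y)\ne(v,1),\tag{8}$$

$$\pi^j(y|\hat a^{\mathcal P^j})\le4b/p\qquad\text{if }j>v\text{ and }y\ne\hat a^j.\tag{9}$$

For (8) we may assume $b\le1/4$. If the agents before $j$ play 0 and $j$ plays $y$, the joint action is bad. This event has probability at least $\pi(\mathbf 0)\pi^j(y|0)$, which proves (8).

For (9) we may assume $b\le p/4$. The event that the agents before $v$ play 0 and $v$ plays 1 has probability at least $p/2$ and excludes $\mathbf 0$. Hence $\pi(\hat a)\ge p/2-b\ge p/4$. If the agents before $j$ follow $\hat a$ and $j$ plays $y$, the joint action is bad. This event has probability at least $\pi(\hat a)\pi^j(y|\hat a^{\mathcal P^j})$, which proves (9).

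Write $b=\lambda z$. Every logarithm in the barrier is nonpositive, so any of them may be dropped in an upper bound.

*Case 1: $c_v<\tau(\mathcal J)$.* Each $j\in\mathcal J$ exceeds $v$, and its row $\hat a^{\mathcal P^j}$ differs from its all-zero row. We can thus apply (8) to all agents and (9) to those in $\mathcal J$ without using an entry twice. This gives

$$\begin{aligned}L_\lambda(\pi)/\lambda&\le1-z+(\bar\tau-c_v)\log(4\lambda z)+c_v\log(R\lambda)+\tau(\mathcal J)\log(4z/R)\\&=\bar\tau\log\lambda+\Big[1-z+(\bar\tau-c_v+\tau(\mathcal J))\log(4z)\Big]-(\tau(\mathcal J)-c_v)\log R.\end{aligned}$$

The bracket is bounded above over $z>0$, independently of $R$ and $\lambda$. The last term tends to $-\infty$ as $R\to\infty$.

*Case 2: some $w\in\mathcal B\setminus\{v\}$ has no parent in $\mathcal B$.* Then $\hat a^{\mathcal P^w}$ is the all-zero row, and (9) gives $\pi(\mathbf 0)\le\pi^w(0|0)\le4b/p$. If $b\le1/4$, this yields $b\ge p/8$. If $b>1/4$, the same bound is trivial. So $R\le8z$, and (8) gives

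$$L_\lambda(\pi)/\lambda\le\bar\tau\log\lambda+\big[1-z+\bar\tau\log(8z)\big].$$

The supremum of this bracket over $z\ge R/8$ tends to $-\infty$ as $R\to\infty$.

In either case we can fix $R$, independently of $\lambda$, so that every boundary policy has $L_\lambda\le\underline L:=\lambda(\bar\tau\log\lambda-C-1)$.

**The trap.** Let $U=\{\theta:\pi^v(1|0)<R\lambda,\ L_\lambda(\theta)>\underline L\}$. This set is open, and it is nonempty by (7). Since $L_\lambda\to-\infty$ when any policy entry tends to zero, $L_\lambda$ attains its maximum over $\{\pi^v(1|0)\le R\lambda\}$. The maximizer lies in $U$, so it is a local maximizer without the constraint.

On $U$ the expected reward is at most $\lambda\le1/(4R)$. After normalization, the gap is therefore at least $\delta=3/(4R(2N+1))$.

Finally, consider (3) in the normalized game with $\eta\le1/\beta_\lambda$. By smoothness, the objective is at least its value at $\theta_t$ on the entire segment from $\theta_t$ to $\theta_{t+1}$. If $\theta_t\in U$, this segment cannot meet a boundary policy, so $\theta_{t+1}\in U$. □

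### A.4 Proof of Theorem 1

Suppose (5) fails at $i$, and take $\mathcal B=\mathcal B^i$ in Lemma 3. Either $\mathcal B^i\setminus\{i\}\not\subseteq\mathcal J$, or $c_i<\tau(\mathcal B^i\setminus\{i\})\le\tau(\mathcal J)$. In both cases there is a trap. If (5) holds on an elimination DAG, then Lemma 4(b) and Lemma 2 with $\sigma=0$ show that every stationary point is $\lambda M\bar\tau$-optimal. □

### A.5 Proof of Theorem 2

(a) Let $Z_i=K_1\cdots K_i$, and let $m_i$ be the product of $K_j$ over the nonparents $j<i$ of $i$. The standard weights are $c_i=m_i/Z_i$. By telescoping,

$$\sum_{j>i}\frac{K_j-1}{Z_j}=\frac1{Z_i}-\frac1{Z_N}.\tag{10}$$

Suppose there is no trap. Since $\mathcal B^1=\mathcal N$, Theorem 1 gives $1/Z_1\ge\sum_{j>1}(K_j-1)m_j/Z_j$. Subtracting (10) with $i=1$ and multiplying by $Z_N$ yields

$$\sum_{j>1}(K_j-1)(m_j-1)K_{j+1}\cdots K_N\le1.$$

A nonzero term with $j<N$ is at least 2. So either every $m_j=1$, or the only exception is $m_N=2$ with $K_N=2$. In the first case $\mathcal G$ is fully correlated. In the second, exactly one edge $(j,N)$ is missing, and $K_j=2$. That pair is not an edge of $\Gamma$, since otherwise Lemma 3 with $\mathcal B=\{j,N\}$ would give a trap.

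Conversely, both kinds of DAG are perfect and cover $\Gamma$. For $i<N$, (10) gives

$$\tau(\mathcal D^i)\le\frac1{Z_i}-\frac1{Z_N}+\frac{(K_N-1)(m_N-1)}{Z_N}\le\frac1{Z_i}=c_i.$$

Also $\tau(\mathcal D^N)=0$. Lemma 2 with $\sigma=0$ proves safety.

(b) A disjoint union of fully correlated DAGs on the components is perfect and covers $\Gamma$. It is safe by (10), applied within each component, and Lemma 2.

Now suppose that a component $\mathcal C$ induces a sub-DAG that is not fully correlated. By (a), this sub-DAG with its own standard weights has a trap. Take the corresponding game, and let the agents outside $\mathcal C$ have no effect on the reward. Extend the stationary policy in the trap by making the outside agents uniform in every row and letting the inside agents ignore their outside parents.

Each outside action is then independent of all other actions, so both terms of (4) vanish for outside agents. For an inside agent, the local advantages and conditional probabilities are unchanged. The marginal in (4) and the standard weight are both divided by the number of joint actions of its outside parents, so its gradient also vanishes. Thus there are stationary points of gap at least $\delta$ for all small $\lambda$, and $\mathcal G$ is not safe. □

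### A.6 Proof of Theorem 3

By symmetry, the leaves have equal parameters at all times. Let $p=\pi^1(1)$ and $q=\pi^j(1|1)$, with logits $x=\log\frac p{1-p}$ and $y=\log\frac q{1-q}$. The optimal value is 1 and $V=\frac34+p(q-\frac34)$, so the gap is at least $\frac14$ while $q\le\frac34$. The standard weights are $c_1=\frac12$ and $c_j=\frac14$. By (4), starting from $x_0=y_0=0$,

$$x^+=x+2\eta\big[p(1-p)(q-\tfrac34)+\lambda(\tfrac12-p)\big],$$

$$y^+=y+2\eta\big[\tfrac1mpq(1-q)-\tfrac\lambda2(q-\tfrac12)\big].$$

Let $t^*$ be the first time at which $y>\frac12$. We use $\eta\le1$ and $\eta\lambda\le1$ throughout.

**Signs.** If $x\le0$ and $0\le y\le\frac12$, then

$$0\le\tfrac12-p\le|x|/4,\qquad y/5\le q-\tfrac12\le y/4\le\tfrac18.$$

It follows that $x^+\le x/2\le0$ and $y^+\ge3y/4\ge0$. So $x_t\le0\le y_t$ for $t\le t^*$, and the gap is at least $\frac14$ for $t<t^*$.

**The leaves improve only after $p$ becomes exponentially small.** Before time $t^*$,

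$$x^+-x\le\eta\Big(\lambda-\frac p8\Big),\qquad y^+-y\le\eta\Big(\frac p{2m}-\frac{\lambda y}5\Big).$$

Put $w=y+4x/m$, so that $w\le y$. Then $w^+-w\le\frac{\eta\lambda}5(\frac{20}m-w)$, and by induction $w_t\le20/m$ for $t\le t^*$. If $t^*$ is finite, this gives $-x_{t^*}>m/8-5$. In terms of $z=e^{-x}\ge1$, we have $z_{t^*}>H$.

**The probability $p$ cannot fall that quickly.** Before time $t^*$, using $q\ge\frac12$ and $p=1/(1+z)$,

$$x^+-x\ge\eta p\big(\lambda(z-1)-\tfrac12\big)\ge-\frac1{2z}.$$

Thus $z^+\le ze^{1/(2z)}\le z+1$, and $z$ can increase only when $2\lambda(z-1)<1$.

The first fact gives $z_t\le1+t$ for $t\le t^*$, so $t^*>H-1$. For $\lambda>0$, the two facts together give $z_t\le2+1/(2\lambda)$ for $t\le t^*$. If $\lambda\ge1/H$, this is at most $2+H/2\le H$, because $H\ge e^{3/2}>4$. In that case $t^*=\infty$. □

### A.7 Proof of Theorem 4

The weights (6) satisfy the hypothesis of Lemma 2 with $\sigma=1$ and with equality. In the notation of Appendix A.2, $F_i=c_i-1$ and $E_i=K_ic_i$. Hence $c_i=1+\sum_{j\in\mathrm{succ}(i)}K_jc_j$. Since $\Pi_j=K_j\Pi_i$ for $j\in\mathrm{succ}(i)$, backward induction gives

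$$c_i\Pi_i=\sum_{j\in\{i\}\cup\mathcal D^i}\Pi_j\le W,\qquad\bar\tau+N=\sum_{i\text{ a source}}K_ic_i=W.\tag{11}$$

By Lemma 2, any $\theta$ with $\|\nabla L_\lambda(\theta)\|_2\le\lambda/|\mathcal S|$ has gap at most $\lambda MW=\epsilon$.

By (11), $\lambda K_ic_i\le1$. So $\beta_\lambda\le2(1-\gamma)^{-2}=1/\eta$, and every step increases $L_\lambda$ by at least $\frac\eta2\|\nabla L_\lambda(\theta_t)\|_2^2$.

In each row, $\sum_y\log\pi^i(y|s,x)\le-K_i\log K_i$. At initialization, each summand is at least $-\log K_i-2\|\theta_0\|_\infty$. Agent $i$ has at most $\Pi_i$ entries per state, so by (11),

$$\Delta:=\sup_\theta L_\lambda(\theta)-L_\lambda(\theta_0)\le\frac1{1-\gamma}+2\lambda\|\theta_0\|_\infty\sum_ic_i\Pi_i\le\frac{1+2N\epsilon\|\theta_0\|_\infty}{1-\gamma}.$$

Therefore $\min_{t<T}\|\nabla L_\lambda(\theta_t)\|_2^2\le2\Delta/(\eta T)$. For the stated $T$, this is at most $\lambda^2/|\mathcal S|^2$. □

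### A.8 Proof of Theorem 5

(a) Take the elimination DAG of $\Gamma$ for the topological numbering of $\mathcal G$. In this part, successors and the $\Pi_i$ refer to that DAG. Let $c_{\min}=\min_ic_i$. Safety implies (5), so

$$\tau(\mathcal B^i)=(K_i-1)c_i+\sum_{j\in\mathrm{succ}(i)}\tau(\mathcal B^j)\ge K_i\sum_{j\in\mathrm{succ}(i)}\tau(\mathcal B^j).$$

A leaf $\ell$ of the forest has $\tau(\mathcal B^\ell)\ge K_\ell c_{\min}/2$. Iterating from the leaves to the roots gives $\bar\tau\ge\frac12c_{\min}\sum_{\ell\text{ a leaf}}\Pi_\ell$.

Every agent lies on a path from a root to a leaf, and $\Pi_i$ at least doubles at each step of such a path. Hence $W^*\le\sum_i\Pi_i\le2\sum_\ell\Pi_\ell$, which proves the lower bound. The upper bound for the weights (6) follows from (11) and $c_i\ge1$.

(b) We consider two cases.

*Case 1: $\lambda\bar\tau>4\epsilon$.* Since $\mathcal B^1=\mathcal N$, condition (5) gives $K_1c_1\ge\bar\tau$. Take $r(a)=\mathbf 1[a^1=0]$. Agent 1 has no parents, and its part of the objective is $\pi^1(0)+\lambda c_1\sum_y\log\pi^1(y)$. Initialize $\theta^1=\log\pi^1$ at the maximizer of this function, and set all other parameters to zero. Then $\theta^1$ never moves. By (4), every $y\ne0$ has

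$$\frac1{K_1}\ge\pi^1(y)=\frac{\lambda c_1}{\pi^1(0)+\lambda K_1c_1}\ge\frac1{K_1}\cdot\frac{4\epsilon}{1+4\epsilon}>\frac{2\epsilon}{K_1}.$$

The gap is $(K_1-1)\pi^1(y)>\epsilon$ at all times. Every entry of $\pi^1$ is at least $\epsilon/K_1\ge\epsilon/W^*$, so the initialization has the required size.

*Case 2: $\lambda\bar\tau\le4\epsilon$.* Let agent $k$ have the least weight. By (a), $\lambda c_k\le\rho:=16\epsilon/W^*\le1/8$. Take $r(a)=\mathbf 1[a^k=0]$. In every row of agent $k$, initialize the logit of action 0 at $\log\rho$. Set all other parameters to zero.

Fix a row of agent $k$. Its nonzero actions keep equal logits. Let $z$ be the logit of action 0 minus their common logit, so action 0 has probability at most $e^z$. By (4), the gradient entry for action 0 is at most $e^z+\rho$. The entries in a row sum to zero, so

$$z^+-z\le\eta\frac{K_k}{K_k-1}(e^z+\rho)\le8\eta\rho\qquad\text{whenever }z\le1+\log\rho.$$

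By induction, $z_t\le1+\log\rho$ for all $t\le1/(8\eta\rho)=W^*/(128\eta\epsilon)$. Until then, action 0 has probability at most $e\rho<1/2$ in every row, and the gap exceeds $1/2$. □
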